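# The two scales of disorder chaos in the hardcore model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Schramm showed that the hardcore model on $G(n,1/2)$ at fugacity $1$ can be sampled in polynomial time, even though resampling any constant fraction of the edges moves it as far as possible in Wasserstein distance. We ask how much noise this *disorder chaos* needs.

We compute the limiting Wasserstein distance at every noise rate $s(n)$ and at every fugacity $n^{\gamma-1+o(1)}$ with $0<\gamma<2$, where typical independent sets have size $\gamma\log_2 n$. For $\gamma\le1$, chaos sets in at $s\asymp1/\log n$, along a curve given by the independence ratio of *sparse* random graphs. For $\gamma>1$, it sets in at $s\asymp1/\log^2n$. Between these scales, chaos therefore occurs exactly when the independent sets are too large for the greedy algorithm.

We also show that the continuity for $\gamma\le1$ cannot be realized by reusing a random seed. Throughout the same window, up to $\log\log n$ factors, we characterize the subgraphs that an algorithm can find stably with a shared seed. Their least possible edge density is $1/4$.

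## 1 Introduction

Suppose we hold a random independent set of a graph, and a few edges of the graph then change. How much of the set can we keep, if it must again be a correct sample? We study this question for the *hardcore model* with fugacity $\lambda$,
$$\mu_G(S)\propto\lambda^{|S|}\,\mathbf 1[S\text{ is independent in }G].$$
The graph is $\mathbf G\sim G(n,1/2)$, and the perturbed graph $\mathbf G'$ is obtained by resampling each pair independently with probability $s$.

The question comes from average-case complexity. If $\mu_{\mathbf G}$ and $\mu_{\mathbf G'}$ are far apart in Wasserstein distance, then no algorithm whose output law varies smoothly with its input can sample both. El Alaoui, Montanari and Sellke [EAMS22] introduced this obstruction, *transport disorder chaos*, for the Sherrington–Kirkpatrick model. It has since been derived from the shattering of the measure in several other models [EAMS25, EAG24, ZSSJ26].

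Chaos need not mean hardness. Li and Schramm [LS24] gave a counterexample based on short paths. Ma and Schramm [MS25] then proved that the hardcore model on $G(n,1/2)$ at $\lambda=1$ is maximally chaotic for every constant $s>0$, although Glauber dynamics samples it in Wasserstein distance in polynomial time.

This model does have a conjectured computational threshold. Independent sets of size $\gamma\log n$ exist for all $\gamma<2$, and the greedy algorithm reaches $\gamma=1$. Going further in polynomial time is a problem of Karp [Kar76] that remains open. Constant noise cannot detect this threshold, because it destroys independent sets on both sides of it.

We therefore let $s$ vanish with $n$, and ask at what rate chaos begins. The answer is that the rate jumps exactly at Karp's threshold.

### 1.1 Results

Logarithms are in base $2$. We identify sets with their indicator vectors and use the distance from [MS25].

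**Definition 1.1.** For distributions $\mu,\nu$ on subsets of $[n]$, let $\operatorname{ov}(\mu,\nu)$ be the maximum of $\mathbb E|S\cap S'|$ over couplings of $S\sim\mu$ and $S'\sim\nu$. The *normalized Wasserstein distance* is given by
$$W_2(\mu,\nu)^2=2-\frac{2\operatorname{ov}(\mu,\nu)}{\sqrt{\mathbb E_\mu|S|\cdot\mathbb E_\nu|S'|}}.$$

This is the usual $2$-Wasserstein distance after each measure is scaled to have second moment $1$. In particular, it obeys the triangle inequality.

Let $\alpha(d)$ be the limiting ratio of the independence number of $G(N,d/N)$ to $N$. The limit exists by a theorem of Bayati, Gamarnik and Tetali [BGT13].

**Theorem 1.2 (The profile of disorder chaos).** *Fix $\gamma\in(0,2)$. Let $\lambda=n^{\gamma-1+o(1)}$ and $\kappa=\gamma\log n$. For every sequence $s=s(n)\in[0,1]$, with high probability,*
$$W_2(\mu_{\mathbf G},\mu_{\mathbf G'})^2=2\Big(1-e^{-s\kappa^2/4}\Big)\Big(1-\min\Big\{\alpha\Big(\frac{s\kappa}2\Big),\ \frac2\gamma-1\Big\}\Big)+o(1).$$

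The chaos theorem of [MS25] is the case of $\lambda=1$ and constant $s$. For constant $c>0$, the limits of $W_2^2$ are as follows.

| Noise rate | $0<\gamma\le1$ | $1<\gamma<2$ |
|---|---|---|
| $s=c/\log^2n$ | $0$ | $4(1-1/\gamma)(1-e^{-c\gamma^2/4})$ |
| $1/\log^2n\ll s\ll1/\log n$ | $0$ | $4(1-1/\gamma)$ |
| $s=c/\log n$ | $2-2\alpha(c\gamma/2)$ | $\max\{4(1-1/\gamma),\,2-2\alpha(c\gamma/2)\}$ |
| $s\gg1/\log n$ | $2$ | $2$ |

Each term in the formula has a simple source. A sample $\mathbf S\sim\mu_{\mathbf G}$ has about $\kappa$ vertices, and the noise places a copy of $G(\kappa,s/2)$ on it. With probability about $e^{-s\kappa^2/4}$ this graph is empty and we can keep all of $\mathbf S$. Otherwise, the part we keep must be independent in it, which allows at most an $\alpha(s\kappa/2)$ fraction. That part must also extend to a *different* independent set of full size, which allows at most a $2/\gamma-1$ fraction.

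The work lies in showing that these are the only obstructions. We pass from $\mathbf S$ to a subset $\mathbf T$ that is independent in $\mathbf G'$ and nearly as large as the constraints permit. We know little about how such a set sits inside the sparse graph $\mathbf G'[\mathbf S]$. Nevertheless, we prove that $\mathbf T$ is nearly uniform among the sets of its size that are independent in both graphs. This description is symmetric in $\mathbf G$ and $\mathbf G'$, so the two measures can be glued along $\mathbf T$.

To state the algorithmic consequences, we separate two kinds of continuity. An *algorithm* is any map $\mathcal A(G,\omega)\subseteq[n]$, where $\omega$ is an independent seed. We write $\mathcal A(G)$ for its output law.

**Definition 1.3.** An algorithm is

- *accurate* if $\mathbb E\,W_2(\mathcal A(\mathbf G),\mu_{\mathbf G})=o(1)$;
- *smooth* at rate $s$ if $\mathbb E\,W_2(\mathcal A(\mathbf G),\mathcal A(\mathbf G'))=o(1)$;
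- *stable* at rate $s$ if $\mathbb E|\mathcal A(\mathbf G,\omega)\,\triangle\,\mathcal A(\mathbf G',\omega)|=o(\log n)$.

Smoothness is the notion of [EAMS22, MS25], taken at a vanishing rate. Stability, in which the seed is shared, is the notion used for random optimization [GJW24].

**Corollary 1.4 (Smooth sampling stops at Karp's threshold).** *Let $\lambda$ be as in Theorem 1.2, and let $1/\log^2n\ll s\ll1/\log n$. If $\gamma\le1$, the randomized greedy algorithm, stopped at a suitable size, is accurate and smooth. If $\gamma>1$, no algorithm is both accurate and smooth.*

Can the smooth sampler be made stable? This would require one choice of samples that realizes the couplings for most pairs of nearby graphs at once. We show that it is impossible, and we determine what stable algorithms can do instead.

Let $\sigma_{uv}$ be $+1$ on edges of $\mathbf G$, $-1$ on non-edges, and $0$ on the diagonal. Call a vertex set $X$ *quasirandom* if
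$$\max_{U,V\subseteq X}\Big|\sum_{u\in U,\,v\in V}\sigma_{uv}\Big|=o(\log^2n).$$

**Theorem 1.5 (Stable algorithms control exactly a bipartite pattern).** *Let $(\log\log n)^3/\log^2n\ll s\ll1/\log n$. Fix $\gamma\in(0,2)$ and let $k=(\gamma+o(1))\log n$.*

1. *Let $\mathcal A$ be any algorithm whose outputs have at most $2\log n$ vertices. With high probability, $\mathcal A(\mathbf G,\omega)\cap\mathcal A(\mathbf G',\omega)$ can be partitioned into two quasirandom sets. If $\mathcal A$ is stable, the same holds for $\mathcal A(\mathbf G,\omega)$.*
2. *For every bipartite graph $F$ on $k$ vertices, there is a stable polynomial-time algorithm whose output, with high probability, consists of two quasirandom sets joined by exactly a copy of $F$.*

*Consequently, the least edge density of a $k$-vertex subgraph that a stable algorithm can find is $1/4+o(1)$.*

Take, for example, $\lambda=1$ and $s=(\log n)^{-3/2}$. Samples from $\mu_{\mathbf G}$ and $\mu_{\mathbf G'}$ can be coupled to share almost all of their vertices. Yet every accurate sampler, run on both graphs with the same seed, returns almost disjoint sets.

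To prove Theorem 1.5, we erase a small fraction of the pairs. Hypercontractivity confines the common part of the two outputs to a pool of $n^{o(1)}$ vertices, determined by the unerased pairs. We then build a short list of containers such that every small subset of the pool is quasirandom outside one container. The part inside the container has a description too short to correlate with the erased pairs, and this forces it to be quasirandom as well.

### 1.2 Discussion and open problems

Theorem 1.2 shows that the model of [MS25] carries a sharp chaos transition at its conjectured hardness threshold. This is not a proof of hardness for polynomial-time algorithms. It does suggest that the onset rate of chaos is more informative than its presence at constant noise.

The bound on the overlap for $\gamma>1$ follows the principle that shattering causes chaos [EAMS25]. Shattering of independent sets beyond the greedy size was proved for sparse graphs by Coja-Oghlan and Efthymiou [CE15], and the planting method goes back to [AC08]. Chaos under vanishing perturbations has also appeared before: Zhou, Shutty, Sellke and Jordan [ZSSJ26] obtain it for XORSAT by changing a single clause. Our contribution is the exact distance at all rates, and in particular the matching coupling.

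For stable algorithms on $G(n,1/2)$, the closest lower bounds are those of Wein [Wei22] and Huang and Sellke [HS25]. They show that polynomials of degree $o(\log^2n)$ cannot find independent sets with $\gamma>1$. Gamarnik, Kızıldağ and Warnke [GKW25] observe that greedy is unstable, and they record a conjecture that such polynomials fail even at size $0.9\log n$. Those statements concern independent sets. Theorem 1.5 describes all stable outputs, and shows that they cannot even approximate independence.

Two questions remain. First, can the factor $(\log\log n)^3$ be removed from Theorem 1.5? Apart from this factor its window is optimal (Remark 5.2). Second, does Theorem 1.2 have an analogue for $G(n,d/n)$ with $d$ large? Our coupling rests on a total variation estimate that we do not expect to hold there.

### Organization

Section 2 collects notation and standard tools, and Section 3 compares the hardcore model with a planted model. Section 4 proves Theorem 1.2 and Corollary 1.4. Section 5 proves Theorem 1.5.

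## 2 Preliminaries

We write $L=\log n$ and $\ell=\log\log n$, and take $n$ large. "With high probability" (w.h.p.) means with probability $1-o(1)$. Let $\mathcal I_k(G)$ be the family of independent $k$-sets of $G$, and let $\operatorname{ind}(G)$ be the independence number. The pair $(\mathbf G,\mathbf G')$ is exchangeable. A first moment bound gives
$$\Pr[\operatorname{ind}(\mathbf G)>3L]\le2^{-\Omega(L^2)}.\tag{1}$$

**Lemma 2.1 ([BGT13]).** *There is a continuous function $\alpha:[0,\infty]\to[0,1]$, with $\alpha(0)=1$ and $\alpha(\infty)=0$, such that $\operatorname{ind}(G(N,d_N/N))/N\to\alpha(d)$ in probability whenever $d_N\to d\in[0,\infty]$.*

The cited theorem gives convergence for random graphs with $\lfloor cN\rfloor$ edges, for each fixed $c$. The form above follows because one edge changes the independence number by at most $1$. The case $d=\infty$ is a first moment bound. Counting isolated vertices shows that $\alpha(d)>0$ for finite $d$.

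**Lemma 2.2 (Small-set expansion [KKL88], [OD14, §9.5]).** *Let $z$ be uniform on $\{\pm1\}^N$, and obtain $z'$ by resampling each coordinate independently with probability $\theta$. If $A$ has measure $p$, then*
$$\Pr[z\in A,\ z'\in A]\le p^{2/(2-\theta)}\le p^{1+\theta/2}.$$

Both of our second moment calculations take the following form.

**Lemma 2.3.** *Fix $\varepsilon>0$, and let $0\le t<k$ with $t+k\le(2-\varepsilon)L$. Let $U$ range over the $(k-t)$-subsets of a set of size $n-t$. Suppose the random variables $\phi_U$ have mean $1$ and satisfy*
$$\mathbb E[\phi_U\phi_{U'}]\le2^{jt+\binom j2}n^{\varepsilon j/8},\qquad j=|U\cap U'|.$$
*Then the average of the $\phi_U$ has variance at most $2n^{-\varepsilon/4}$.*

*Proof.* Two independent uniform choices of $U$ meet in exactly $j$ elements with probability at most $(2k^2/n)^j$. For $j\le k-t$ we have $t+(j-1)/2\le(t+k)/2\le(1-\varepsilon/2)L$. The pairs with $j=0$ contribute at most $1$ to the second moment. The variance is therefore at most $\sum_{j\ge1}(2k^2n^{-3\varepsilon/8})^j\le2n^{-\varepsilon/4}$. ∎

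## 3 Properties of the hardcore model at polynomial fugacity

Let $\gamma,\lambda,\kappa$ be as in Theorem 1.2, and let $\mathbf Z$ be the partition function of $\mu_{\mathbf G}$. Define
$$M_k=\binom nk2^{-\binom k2},\qquad w_k=\frac{\lambda^kM_k}{\mathbb E\mathbf Z},\qquad\tilde\mu_{\mathbf G}=\frac{\mathbf Z}{\mathbb E\mathbf Z}\,\mu_{\mathbf G}.$$
Then $w$ is a probability distribution, and $\tilde\mu_{\mathbf G}$ gives mass $w_k/M_k$ to each independent $k$-set.

In the *planted model*, we draw $k\sim w$ and a uniform $k$-set $\mathbf S$. We then draw $\mathbf G$ conditioned on $\mathbf S$ being independent, and apply the noise to obtain $\mathbf G'$. Given $\mathbf S$, the graph $\mathbf G'[\mathbf S]$ is distributed as $G(k,s/2)$, and all other pairs of $\mathbf G'$ are independent fair bits.

**Lemma 3.1.** *Fix $\varepsilon>0$ and suppose $0\le s=O(1/L)$. Uniformly over $1\le k\le(2-\varepsilon)L$,*
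$$\frac{|\mathcal I_k(\mathbf G\cup\mathbf G')|}{M_k(1-s/2)^{\binom k2}}\to1\quad\text{in mean square}.$$

*Proof.* Apply Lemma 2.3 with $t=0$. Let $\phi_U$ be the indicator that $U$ is independent in both graphs, divided by its mean. Then $\mathbb E[\phi_U\phi_{U'}]=(2/(1-s/2))^{\binom j2}=2^{\binom j2+O(j)}$. ∎

**Lemma 3.2.** *There is an integer $k^*=(1+o(1))\kappa$ such that, with $\mathcal K=\{k:|k-k^*|\le\ell\}$:*

1. *$w(\mathcal K)=1-o(1)$ and $\mathbb E|\mathbf Z/\mathbb E\mathbf Z-1|=o(1)$.*
2. *The law of $(\mathbf G,\mathbf G',\mathbf S)$ with $\mathbf S\sim\mu_{\mathbf G}$ is within $o(1)$ of the planted model in total variation.*
3. *W.h.p., $\mathbb E_{\mu_{\mathbf G}}|S|=(1+o(1))\kappa$.*

*Proof.* The ratio $w_{k+1}/w_k=\lambda(n-k)2^{-k}/(k+1)$ falls by a factor of at least $2$ at each step. For $k\le3L$ it equals $2^{\kappa-k+o(L)}$. Let $k^*$ be the first $k$ at which it is at most $1$. Then $k^*=(1+o(1))\kappa$ and $w_{k^*\pm j}\le2^{-\binom j2}$, so $w(\mathcal K)\to1$.

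Next, $\mathbf Z/\mathbb E\mathbf Z=\sum_kw_k|\mathcal I_k(\mathbf G)|/M_k$. Lemma 3.1 with $s=0$ controls the terms in $\mathcal K$, and the other terms have total mean $o(1)$. This proves the first claim.

The planted model gives $(G,G',S)$ probability $\Pr[G,G']\,\tilde\mu_G(S)$. Its $\ell_1$ distance from the true law is thus $\mathbb E|\mathbf Z/\mathbb E\mathbf Z-1|$, which proves the second claim. It follows that $\mu_{\mathbf G}(|S|\in\mathcal K)=1-o(1)$ w.h.p. Together with (1), this proves the third. ∎

## 4 The hardcore model decorrelates in two steps

In this section we prove Theorem 1.2. By passing to subsequences, we may assume that
$$s\kappa/2\to d\in[0,\infty],\qquad e^{-s\kappa^2/4}\to q\in[0,1].$$
Then $(1-s/2)^{\binom k2}\to q$ uniformly over $k\in\mathcal K$. Put $\beta=\min\{\alpha(d),2/\gamma-1\}$. By Lemma 3.2(3), it suffices to prove
$$\operatorname{ov}(\mu_{\mathbf G},\mu_{\mathbf G'})/\kappa\to q+(1-q)\beta\quad\text{in probability}.\tag{2}$$
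We prove the upper bound in expectation and the lower bound in probability. Since the overlap is nonnegative, these together imply (2).

### 4.1 No coupling keeps more

Fix $\varepsilon>0$. Call an independent set $S$ of $\mathbf G$ *typical* if:

- (a) $|S|\in\mathcal K$;
- (b) $\operatorname{ind}(\mathbf G'[S])\le(\alpha(d)+\varepsilon)\kappa$;
- (c) every independent set $S'$ of $\mathbf G'$ with $|S'|\in\mathcal K$ and $|S\cap S'|\ge(2-\gamma+\varepsilon)L$ is contained in $S$.

Typical independent sets of $\mathbf G'$ are defined by exchanging the two graphs.

**Lemma 4.1.** *W.h.p., $\mathbf S\sim\mu_{\mathbf G}$ is typical.*

*Proof.* By Lemma 3.2, we may work in the planted model with $|\mathbf S|=k\in\mathcal K$. Lemma 2.1 gives (b).

For (c), consider sets $S'$ of size $k'\in\mathcal K$ with $t\ge(2-\gamma+\varepsilon)L$ vertices in $\mathbf S$ and $j=k'-t\ge1$ vertices outside it. We have $k-t\le j+2\ell$ and $t+k'\ge(2+\varepsilon-o(1))L$. The expected number of such sets that are independent in $\mathbf G'$ is at most
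$$\binom k{k-t}n^j2^{-jt-\binom j2}\le k^{2\ell}\Big(kn\,2^{-(t+k'-1)/2}\Big)^j\le k^{2\ell}n^{-\varepsilon j/3}.$$
Since $k^{2\ell}=n^{o(1)}$, the sum over $k'$ and $j$ is $o(1)$. ∎

Draw $(\mathbf S,\mathbf S')$ from an optimal coupling. W.h.p. both sets are typical. If their overlap is then at least $(2-\gamma+\varepsilon)L$, condition (c) applies in both directions and gives $\mathbf S=\mathbf S'$. Combining this with (b), either $\mathbf S$ is independent in $\mathbf G'$, or
$$|\mathbf S\cap\mathbf S'|\le\beta\kappa+2\varepsilon L.$$
By Lemma 3.2(2), $\mathbf S$ is independent in $\mathbf G'$ with probability $q+o(1)$. By (1), atypical outcomes contribute $o(L)$ to the expected overlap. Hence
$$\mathbb E\operatorname{ov}(\mu_{\mathbf G},\mu_{\mathbf G'})\le q\kappa+(1-q)\beta\kappa+2\varepsilon L+o(L).$$
Letting $\varepsilon\to0$ proves the upper bound.

### 4.2 Coupling through a common subset

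Let $\mathcal N$ be an isomorphism-closed family of $k$-vertex graphs. Assume that each member has maximum degree at most $\sqrt L$ and contains an independent $t$-set. Let $g_k=\Pr[G(k,s/2)\in\mathcal N]$.

If $S\in\mathcal I_k(\mathbf G)$, $\mathbf G'[S]\in\mathcal N$ and $T\in\mathcal I_t(\mathbf G'[S])$, set
$$\nu_k(S,T)=\frac1{M_k\,|\mathcal I_t(\mathbf G'[S])|}.$$
Otherwise set $\nu_k(S,T)=0$. Thus each eligible $S$ divides its mass equally among its surviving $t$-subsets. Write $\nu_k(T)=\sum_S\nu_k(S,T)$. We compare this marginal with
$$\rho(T)=\frac{\mathbf 1[T\in\mathcal I_t(\mathbf G\cup\mathbf G')]}{\mathbb E|\mathcal I_t(\mathbf G\cup\mathbf G')|}.$$

**Lemma 4.2.** *Fix $\varepsilon>0$. Suppose that $s=0$ or $L^{-3}\le s=O(1/L)$. Uniformly over $t<k$ with $t+k\le(2-\varepsilon)L$, and over families $\mathcal N$ as above,*
$$\mathbb E\sum_T|\nu_k(T)-g_k\rho(T)|=o(1).$$

We first use the lemma to finish the proof of the theorem.

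*Proof of the lower bound in (2).* If $d=\infty$, then $q=\beta=0$ and there is nothing to prove. So assume $d<\infty$, which gives $s=O(1/L)$ and $\beta>0$.

Suppose first that $q<1$, so that $s\ge L^{-3}$. Fix $\varepsilon\in(0,\beta)$ and let $t=\lfloor(\beta-\varepsilon)\kappa\rfloor$. For every $k\in\mathcal K$ we have $t<k$ and $t+k\le(2-\varepsilon\gamma/2)L$.

Let $\mathcal N$ consist of all $k$-vertex graphs that have at least one edge, maximum degree at most $\sqrt L$, and an independent $t$-set. The graph $G(k,s/2)$ meets the degree condition w.h.p. by a Chernoff bound, and meets the last condition w.h.p. by Lemma 2.1. So $g_k\to1-q$ uniformly over $\mathcal K$.

Set $\nu=\sum_{k\in\mathcal K}w_k\nu_k$, and define $\nu'$ by exchanging the two graphs. The measure $\rho$ is unchanged by this exchange. By Lemma 4.2, the $T$-marginals of $\nu$ and $\nu'$ are both within $o(1)$ of $(1-q)\rho$ in $\ell_1$, w.h.p. By Lemma 3.1, the total mass of $\rho$ tends to $1$ in probability. Therefore, w.h.p.,
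$$\sum_T\min\{\nu(T),\nu'(T)\}=1-q+o(1).\tag{3}$$
If instead $q=1$, take $\nu=\nu'=0$, and (3) still holds.

Let $\delta$ be the restriction of $\tilde\mu_{\mathbf G}$ to sets that have size in $\mathcal K$ and are independent in both graphs. It is symmetric in the two graphs, and by Lemma 3.1 its mass is $q+o(1)$ w.h.p. With the convention $0/0=0$, define
$$\pi(S,S')=\delta(S)\,\mathbf 1[S=S']+\sum_T\frac{\nu(S,T)\,\nu'(S',T)}{\max\{\nu(T),\nu'(T)\}}.$$

The first marginal of $\pi$ is at most $\delta(S)+\sum_T\nu(S,T)$. Each of these two terms is at most $\tilde\mu_{\mathbf G}(S)$. They have disjoint supports, because $\mathcal N$ excludes the empty graph. So the first marginal is at most $\tilde\mu_{\mathbf G}$, and likewise the second is at most $\tilde\mu_{\mathbf G'}$.

By Lemma 3.2(1), w.h.p. we can multiply $\pi$ by $1-o(1)$ so that its marginals are dominated by $\mu_{\mathbf G}$ and $\mu_{\mathbf G'}$. Pairing the remaining mass arbitrarily extends it to a coupling.

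The diagonal term has mass $q+o(1)$ and overlap $(1+o(1))\kappa$. The second term has the mass in (3) and overlap at least $t$. Letting $\varepsilon\to0$ proves (2), and with it Theorem 1.2. ∎

*Proof of Lemma 4.2.* We may assume $g_k>0$. Fix a $t$-set $T$, and let $E_T$ be the event that $T$ is independent in both graphs. Both $\nu_k(T)$ and $\rho(T)$ vanish outside $E_T$, and $\rho(T)$ is constant on $E_T$. By symmetry among $t$-sets,
$$\mathbb E\,\nu_k(T)=g_k\Big/\binom nt=g_k\,\mathbb E\,\rho(T).$$
It follows that $g_k\rho(T)=\mathbb E[\nu_k(T)\mid E_T]$ on $E_T$.

From now on, condition on $E_T$. For each $(k-t)$-set $U$ disjoint from $T$, let $\phi_U$ be $\nu_k(T\cup U,T)$ divided by its mean. This mean does not depend on $U$. The quantity in the lemma equals $g_k\,\mathbb E|\operatorname{avg}_U\phi_U-1|$, so it is enough to check the hypothesis of Lemma 2.3.

The variable $\phi_U$ depends only on the independent variables $(\mathbf G_e,\mathbf G'_e)$ for pairs $e$ inside $T\cup U$ but not inside $T$. Suppose $|U\cap U'|=j$. Then $\phi_U$ and $\phi_{U'}$ share $m=jt+\binom j2$ of these variables, which we denote collectively by $y$. They are independent given $y$, and by symmetry they have the same conditional mean $\psi(y)$. Since $\psi\ge0$ and $\mathbb E\psi=1$,
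$$\mathbb E[\phi_U\phi_{U'}]=\mathbb E\psi^2\le\max\psi\le\frac1{\min\{\Pr[y]:\psi(y)>0\}},$$
where $y$ ranges over values of positive probability.

If $\psi(y)>0$, then all $m$ shared pairs are non-edges of $\mathbf G$. Every shared pair touches $U\cap U'$, so the degree bound implies that at most $j\sqrt L$ of them are edges of $\mathbf G'$. For $s>0$, using $m\le jk$ and the bounds on $s$, we get
$$\Pr[y]\ge2^{-m}(1-s/2)^{jk}(s/2)^{j\sqrt L}\ge2^{-m-O(j\ell\sqrt L)}\ge2^{-m}n^{-\varepsilon j/8}.$$
For $s=0$ we simply have $\Pr[y]=2^{-m}$. In both cases Lemma 2.3 applies. ∎

### 4.3 Greedy samples smoothly up to the threshold

*Proof of Corollary 1.4.* In the given window, Theorem 1.2 says that $W_2(\mu_{\mathbf G},\mu_{\mathbf G'})^2$ tends to $\max\{0,4(1-1/\gamma)\}$. We apply the triangle inequality. For $\gamma>1$, it shows that no accurate algorithm is smooth. For $\gamma\le1$, it shows that every accurate algorithm is smooth.

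It remains to prove that greedy is accurate for $\gamma\le1$. Fix $\varepsilon\in(0,1)$ and let $t=\lfloor(1-\varepsilon)\kappa\rfloor$. Greedy adds uniformly random available vertices until it has $t$ of them or gets stuck.

We use the degree argument of [MS25]. By Chernoff and union bounds, w.h.p. every set of size $j<t$ has $(1\pm n^{-\varepsilon/3})(n-j)2^{-j}$ common non-neighbors. All ordered independent $t$-tuples then have the same probability up to a factor $1+o(1)$. So the output is within $o(1)$ of uniform on $\mathcal I_t(\mathbf G)$ in total variation.

Now apply Lemma 4.2 with noise rate $0$ and with $\mathcal N$ containing only the empty graph. Together with Lemmas 3.1 and 3.2, it shows that a random $t$-subset of $\mathbf S\sim\mu_{\mathbf G}$ is also within $o(1)$ of uniform, w.h.p. Thus the greedy output can be coupled to lie inside $\mathbf S$ with probability $1-o(1)$. Its squared distance from $\mu_{\mathbf G}$ is at most $2-2\sqrt{1-\varepsilon}+o(1)$. Let $\varepsilon$ tend to $0$ sufficiently slowly. ∎

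## 5 Stable algorithms control exactly a bipartite pattern

In this section we prove Theorem 1.5. Call a vertex set *small* if it has at most $2L$ elements. For a symmetric matrix $x$ with zero diagonal, write
$$x(U,V)=\sum_{u\in U,\,v\in V}x_{uv},\qquad\operatorname{disc}_x(S)=\max_{U,V\subseteq S}|x(U,V)|.$$
So $S$ is quasirandom when $\operatorname{disc}_\sigma(S)=o(L^2)$. A small quasirandom set stays quasirandom if we remove any vertices or add $o(L)$ vertices.

A small quasirandom set of size $a$ spans $a^2/4+o(L^2)$ edges. Two disjoint ones of total size $k$ therefore span at least $k^2/8-o(L^2)$ edges. Equality holds when the parts are balanced and $F$ has no edges. This derives the density $1/4$ from the two parts of the theorem.

The same count justifies the example after Theorem 1.5. The output of an accurate sampler is w.h.p. within $o(L)$ vertices of an independent set of size $(1+o(1))\kappa$. So it is small and spans $o(L^2)$ edges, and its quasirandom subsets have size $o(L)$.

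### 5.1 Every bipartite pattern can be found

*Proof of Theorem 1.5(2).* Let the sides of $F$ have sizes $a\le k/2$ and $k-a$. Identify the first side with $X=[a]$. Divide the remaining vertices of $\mathbf G$ into $k-a$ buckets of size at least $n/(2k)$, one for each vertex of the second side.

Say that a vertex *matches* if its neighborhood in $X$ is the one that $F$ prescribes for its bucket. Choose the first match from each bucket, or the first vertex of the bucket if there is no match. Let $Y$ be the chosen set, and output $X\cup Y$.

Since $2^a\le n^{\gamma/2+o(1)}$, every bucket contains a match w.h.p. The algorithm reads no pair inside $X$ or inside $Y$. Both sets therefore induce uniform random graphs, and they are quasirandom w.h.p. by Hoeffding's inequality and a union bound.

For stability, fix a bucket and consider its first vertex that matches in at least one of $\mathbf G,\mathbf G'$. The two runs agree on this bucket if there is no such vertex, or if it matches in both graphs. Given that it exists, it matches in both with probability $p/(2-p)$, where $p=(1-s/2)^a$. So the runs disagree with probability at most $2(1-p)\le sa$. The expected symmetric difference is at most $2ska=o(L)$. ∎

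### 5.2 Nothing else can be found

We need the following structural fact, which we prove in Section 5.3. It holds for all pools $P$ at once, including those chosen after seeing the matrix.

**Lemma 5.1 (Containers for discrepancy).** *Let $x$ be a symmetric $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent, have mean zero, and lie in $[-1,1]$. W.h.p., the following holds for every integer $1\le b\le L$ and every $P\subseteq[n]$ with $|P|\le2^b$.*

*There is a family $\mathcal C$ of $2^{O(L\ell)}$ subsets of $P$, each of size at most $L^{20}$, such that every small $S\subseteq P$ satisfies*
$$\operatorname{disc}_x(S\setminus C)=O(\ell L^{3/2}b^{1/2})\quad\text{for some }C\in\mathcal C.$$

*Proof of Theorem 1.5(1).* Our estimates will be uniform over deterministic maps, so fix the seed. Let $\mathbf S,\mathbf S'$ be the two outputs. Set
$$\Lambda=\Big(\frac{sL^2}{\ell^3}\Big)^{1/3},\qquad r=\frac{\Lambda\ell}L,\qquad\theta=\frac sr=\frac{\Lambda^2\ell^2}L,\qquad b=\Big\lceil\frac L{\Lambda\ell^2}\Big\rceil.$$
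The assumptions on $s$ give $\Lambda\to\infty$ and $\Lambda\le L^{1/3}/\ell$. Hence $r,\theta\to0$, $b\ge L^{2/3}/\ell$, and $b\theta\ge\Lambda$.

Generate the noise in two stages. First choose a set $\mathbf R$ of *erased* pairs, including each pair independently with probability $r$. Then resample each erased pair with probability $\theta$. Let $\mathcal F$ be the information consisting of $\mathbf R$ and the values of all unerased pairs. Write $\sigma=x+y$, where $y$ is supported on the erased pairs and $x$ on the others. The matrix $x$ is determined by $\mathcal F$ and satisfies the assumptions of Lemma 5.1.

*Step 1: the common vertices lie in a pool.* Let $p_v=\Pr[v\in\mathbf S\mid\mathcal F]$, so that $\sum_vp_v\le2L$. The pool $P=\{v:p_v\ge2L\cdot2^{-b}\}$ has at most $2^b$ vertices. Given $\mathcal F$, Lemma 2.2 applies to the erased pairs and yields
$$\mathbb E\big[\,|(\mathbf S\cap\mathbf S')\setminus P|\ \big|\ \mathcal F\big]\le\sum_{v\notin P}p_v^{1+\theta/2}\le2L\cdot2^{-b\theta/4}=o(L).\tag{4}$$

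On the event of Lemma 5.1, choose the family $\mathcal C$ for $P$ as a function of $\mathcal F$. Let $C\in\mathcal C$ be the container for $\mathbf S\cap P$, and put
$$X=\mathbf S\cap C,\qquad Y=(\mathbf S\cap P)\setminus C.$$

*Step 2: $Y$ is quasirandom.* Lemma 5.1 gives $\operatorname{disc}_x(Y)=O(L^2/\sqrt\Lambda)$. The set $\mathbf R$ is independent of $\mathbf G$, so w.h.p. $\mathbf S$ spans at most $4rL^2$ erased pairs. Therefore
$$\operatorname{disc}_\sigma(Y)\le\operatorname{disc}_x(Y)+8rL^2=o(L^2).$$

*Step 3: $X$ is quasirandom.* We estimate $y(U,V)$ in two ways.

First condition on $\mathbf G$. For $U,V\subseteq\mathbf S$, the sum $y(U,V)$ consists of independent terms bounded by $2$, one for each unordered pair. It has mean $r\sigma(U,V)$ and variance $O(rL^2)$. There are at most $4^{2L}$ choices of $(U,V)$, and $rL\ge1$. By Bernstein's inequality and a union bound, w.h.p.,
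$$|y(U,V)-r\sigma(U,V)|=O(\sqrt{rL^3})\quad\text{for all }U,V\subseteq\mathbf S.\tag{5}$$

Now condition on $\mathcal F$ instead. Consider the pairs of small sets $U,V$ that lie in a common member of $\mathcal C$ and for which $U\cup V$ spans at most $4rL^2$ erased pairs. This collection is determined by $\mathcal F$, and it has at most $|\mathcal C|(L^{20}+1)^{4L}=2^{O(L\ell)}$ members. The erased signs are independent and uniform. By Hoeffding's inequality and a union bound, w.h.p. every member satisfies
$$|y(U,V)|=O(\sqrt{rL^3\ell}).\tag{6}$$

W.h.p., both (5) and (6) apply to all $U,V\subseteq X$. Dividing by $r$ gives
$$\operatorname{disc}_\sigma(X)=O\big(\sqrt{L^3\ell/r}\big)=O(L^2/\sqrt\Lambda)=o(L^2).$$

By (4), w.h.p. $X\cup Y$ contains all but $o(L)$ vertices of $\mathbf S\cap\mathbf S'$. Restrict $X$ and $Y$ to $\mathbf S\cap\mathbf S'$, and add the leftover vertices to either part. This is the required partition. If $\mathcal A$ is stable, then $|\mathbf S\setminus\mathbf S'|=o(L)$ w.h.p., and those vertices can be added too. ∎

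**Remark 5.2 (Outside the window).** For $s\ll L^{-2}$ there is an exact stable sampler, by the standard minimum-hash construction [Bro97]. Give each set $S$ an independent rate-one exponential variable $\omega_S$, and output the independent set minimizing $\omega_S/\lambda^{|S|}$. If each of the two outputs is independent in the other graph, they coincide. So they differ with probability $O(sL^2)$.

For $s\gg L^{-1}$, stable algorithms with small outputs find only quasirandom sets. To see this, repeat Step 1 with $r=1$, $\theta=s$ and $b=\lceil\sqrt{L/s}\rceil=o(L)$. The pool is now deterministic. Hoeffding's inequality and a union bound show that all its small subsets have discrepancy $O(L^{3/2}b^{1/2})=o(L^2)$.

The least stable density is thus $0$ below the window, $1/4$ inside it, and $1/2$ above it.

### 5.3 Auxiliary lemmas

We now prove Lemma 5.1. We first cover the biased pairs by a sparse graph, using a greedy procedure in the spirit of Frieze and Kannan [FK99]. We then shrink containers repeatedly, as in the graph container method [KW82].

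Throughout, $x$ is as in Lemma 5.1. For a graph $H$, let $x_H$ be $x$ with the entries on edges of $H$ set to zero.

**Lemma 5.3.** *W.h.p., the following holds for all integers $1\le m\le b\le L$ and all $C,Q\subseteq[n]$ with $|C|\le2^m$ and $|Q|\le2^b$. There is a graph $H$ with at most $L^4\max\{|C|,|Q|\}$ edges such that, for all small $U\subseteq C$ and $V\subseteq Q$,*
$$|x_H(U,V)|\le8L\sqrt{m|V|}+6|V|\sqrt{Lb}.\tag{7}$$

*Proof.* Fix $m$, $b$, and nonempty sets $C,Q$. A *block* is a pair of nonempty small sets $U\subseteq C$, $V\subseteq Q$. Start with $H$ empty. While some block violates (7), add all pairs between its two sets to $H$.

Consider a fixed sequence of $N$ blocks. Its successive sums $x_H(U,V)$ involve disjoint sets of pairs, so they are independent. In each sum, the squares of the coefficients total at most $2|U||V|\le4Lv$, where $v=|V|$. The square of the right side of (7) is at least $32Lv(2mL+bv)$. By Hoeffding's inequality, that step is a violation with probability at most $2e^{-8mL-4bv}$.

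There are at most $2^{4mL+bv}$ blocks with $|V|=v$. Hence the probability that some sequence of $N$ blocks consists entirely of violations is at most
$$\Big(\sum_{v\ge1}2^{4mL+bv}\cdot2e^{-8mL-4bv}\Big)^N\le2^{-N}.$$
Take $N=\lceil2L(|C|+|Q|)\rceil$. A union bound over $m,b,C,Q$ gives total failure probability at most $L^2(\sum_{i\ge1}n^{-i})^2=o(1)$.

Outside this event, the procedure stops within $N$ steps. It adds at most $4L^2N\le L^4\max\{|C|,|Q|\}$ edges. ∎

**Lemma 5.4.** *Assume the conclusion of Lemma 5.3. Let $20\ell\le m\le b\le L$ with $m,b$ integers, and let $C\subseteq P$ with $|C|\le2^m$ and $|P|\le2^b$. There is a family of at most $2^{2L}$ subsets $C'\subseteq P$, each of size at most $2^{\lfloor4m/5\rfloor}$, such that every small $S\subseteq P$ satisfies*
$$\operatorname{disc}_x(S\setminus C')\le\operatorname{disc}_x(S\setminus C)+O(L^{3/2}b^{1/2})$$
*for some member $C'$ of the family.*

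*Proof.* We may assume that $S$ is nonempty. We first divide $P$ into layers. Let $Q_0=P$. Given $Q_j$, let $H_j$ be the graph that Lemma 5.3 provides for $(C,Q_j)$. Let $Q_{j+1}$ consist of the vertices of $Q_j$ with $H_j$-degree above $2^{m/2}$. Since $2L^4\le2^{m/4}$,
$$|Q_{j+1}|\le2^{-m/4}\max\{2^m,|Q_j|\}.$$
After $h=\lceil4b/m\rceil\le5b/m$ rounds, we have $|Q_h|\le2^{3m/4}$.

For $v\in Q_j\setminus Q_{j+1}$ with $j<h$, let $N(v)$ be the set of $H_j$-neighbors of $v$ in $C$. For $v\in Q_h$, let $N(v)=\emptyset$. Put $J=\lceil\sqrt{L/b}\rceil$. Our family consists of the sets
$$C'=Q_h\cup N(v_1)\cup\dots\cup N(v_J),\qquad v_1,\dots,v_J\in P.$$
There are at most $2^{bJ}\le2^{2L}$ of them. Each has size at most $2^{3m/4}+J2^{m/2}\le2^{\lfloor4m/5\rfloor}$.

Given $S$, let $d_u=|\{v\in S:u\in N(v)\}|$. If $v_1,\dots,v_J$ are drawn independently and uniformly from $S$, then
$$\mathbb E\sum_{u\in S\setminus C'}d_u\le\sum_{u\in S}d_u\Big(1-\frac{d_u}{|S|}\Big)^J\le\frac{4L^2}J.$$
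Fix a choice for which the sum is at most $4L^2/J$.

Let $U,V\subseteq S\setminus C'$, and suppose first that $U\subseteq C$. Because $V$ avoids $Q_h$, the sets $V_j=V\cap(Q_j\setminus Q_{j+1})$ for $j<h$ partition $V$. By (7) and Cauchy–Schwarz,
$$\begin{aligned}|x(U,V)|&\le\sum_{j<h}|x_{H_j}(U,V_j)|+\sum_{u\in U}d_u\\&\le8L\sqrt{2Lmh}+12L\sqrt{Lb}+\frac{4L^2}J=O(L^{3/2}b^{1/2}).\end{aligned}\tag{8}$$
For general $U,V\subseteq S\setminus C'$, the symmetry of $x$ gives
$$x(U,V)=x(U\setminus C,V\setminus C)+x(U\cap C,V)+x(V\cap C,U\setminus C).$$
The first term is at most $\operatorname{disc}_x(S\setminus C)$ in absolute value, and (8) bounds the other two. ∎

*Proof of Lemma 5.1.* Start with $m=b$ and the single container $C=P$, for which $\operatorname{disc}_x(S\setminus C)=0$. While $m\ge20\ell$, replace every container by its family from Lemma 5.4, and replace $m$ by $\lfloor4m/5\rfloor$.

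There are $O(\ell)$ rounds. Each multiplies the number of containers by at most $2^{2L}$ and adds $O(L^{3/2}b^{1/2})$ to the discrepancy bound. The final containers have size at most $2^{20\ell}=L^{20}$. ∎
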